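# Generalization Error of Sign-regularized Multi-task Regression to Second Order in the Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-task methods learn a discrete structure shared by all tasks, such as the signs of the feature weights. Their objectives are nonconvex, and existing theory mostly gives upper bounds on their generalization error. This paper develops an exact theory for the global minimizer under squared loss, isotropic Gaussian inputs, strongly convex penalties, and a sample size per task proportional to the dimension $d$. For $T$ tasks and exponentially many candidate structures, we prove that the training objective can be replaced by a Gaussian process at a cost of $o(T^{-1/2})$ in its minimum, however slowly $T$ grows with $d$. For feature-wise, piecewise smooth penalties, the replacement holds jointly with the test error. We then solve a model of sign regularization in which only some features truly share a sign. As $d\to\infty$ and then $T\to\infty$, for almost every sampling ratio and regularization strength, its test error is $R_0+R_1T^{-1/2}+o(T^{-1/2})$. The coefficient $R_1$ is computed from the ground state energy of an explicit spin glass, and it can have either sign.

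## 1 Introduction

Multi-task learning improves generalization by letting related tasks share knowledge. Torres et al. [1] proposed sharing only the *polarity* of the feature weights, with a slack mechanism for features that disagree. Their generalization bound comes from an $\ell_1$ constraint alone and, as they observe, does not depend on the level of slack. It therefore leaves open what sharing signs does to the test error.

The same question arises whenever a shared structure is selected from data. Uniform convergence gives upper bounds whose structure-dependent term typically decays as $T^{-1/2}$ [2, 3], and sharp rates have been obtained for shared subspaces [4]. Exact asymptotics are available for a single convex estimator [5, 6], and for multi-task objectives that are convex or spectrally solvable [7, 8, 9]. Three obstacles separate these results from sign regularization. **1) The objective is nonconvex.** It is a minimum of $2^d$ convex problems, so the exact form of the convex Gaussian min-max theorem does not apply. **2) The tasks are too few for a central limit theorem.** General Gaussian approximations for maxima [10] need $T$ to exceed a power of $\log 2^d$. **3) The test error is not an optimal value.** Differentiating an expansion of the optimal value loses the $T^{-1/2}$ term.

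This paper overcomes these obstacles for regression with Gaussian inputs in the proportional regime. Its contributions are:

- **A Gaussian equivalence theorem.** It covers any family of $e^{O(d)}$ strongly convex penalties and tasks with different bounded true weights. It needs no relation between $T$ and $d$ beyond both being large.
- **An extension to the test error.** For feature-wise, piecewise smooth penalties, the equivalence also captures the bias caused by selecting the structure on the training data.
- **A solution of sign regularization.** In a model with shared and unshared features, we compute the training objective and, for almost all parameters, the test error up to $o(T^{-1/2})$, at every level of slack.

Several tools are borrowed. The interpolation in Lemma 1 is that of Chatterjee [12], in the non-Gaussian form of Nourdin, Peccati and Viens [11]. Analyzing a convex estimator by message passing follows [6, 13], and joint laws of two such estimators were studied in [14]. A spin glass energy appears as a second-order term in the work of Dembo, Montanari and Sen on graph cuts [15]. The new steps are the control of the interpolation error over all pairs of structures with a bounded number of tasks, and the linear response estimate of Lemma 4.

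## 2 Structure-regularized Multi-task Learning

Task $t\in\{1,\dots,T\}$ has data
$$y_t=X_tw_t^*/\sqrt d+\sigma z_t,$$
where all entries of $X_t\in\mathbb R^{m\times d}$ and $z_t\in\mathbb R^m$ are independent standard Gaussians. Write $\alpha=m/d$.

**Definition 1 (Structure-regularized multi-task learning).** Given penalties $(\Omega_s)_{s\in\Sigma}$, let
$$V_{t,s}=\frac1d\min_w\Big\{\tfrac12\|y_t-X_tw/\sqrt d\|^2+\Omega_s(w)\Big\},\qquad R_{t,s}=\sigma^2+\frac1d\|\hat w_{t,s}-w_t^*\|^2,$$
where $\hat w_{t,s}$ is the minimizer. Let $V_s$ and $R_s$ be the averages over $t$. The learner selects any $\hat s\in\arg\min_sV_s$. Its *training objective* is $V_{\hat s}$ and its *test error* is $R_{\hat s}$.

Sign-regularized multi-task learning (SRML) is the case $\Sigma=\{\pm1\}^d$ with
$$\Omega_s(w)=\sum_j\varphi(s_jw_j),\qquad \varphi(x)=\lambda\big(x^2/2+c\max(0,-x)\big),\quad c\in(0,\infty].\tag{1}$$
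For $c=\infty$, this is ridge regression in which no two tasks give a feature opposite signs, which is the requirement of [1, Definition 1] with zeros allowed. A finite $c$ provides slack. We charge disagreement with the common sign, whereas the relaxation in [1] charges disagreement between consecutive tasks.

## 3 Reduction Method

We first put every single-task problem in one form. Set $A_t=[z_t,X_t]/\sqrt d$ and $v=(\sigma,(w_t^*-w)/\sqrt d)$. Let $f_{t,s}(v)=\Omega_s(w)/d$, with $f_{t,s}=\infty$ off the hyperplane $v_0=\sigma$. Then $V_{t,s}$ and $R_{t,s}$ are instances of
$$V(A;f)=\min_v\{\tfrac12\|Av\|^2+f(v)\},\qquad R(A;f)=\|\hat v\|^2 .$$
A superscript $\varepsilon$ means that $f$ is replaced by $f+\varepsilon\|v\|^2/2$. The difference quotient $D^\varepsilon=2(V^\varepsilon-V)/\varepsilon$ tends to $R$ as $\varepsilon\to0$.

Next we define deterministic equivalents. For $\theta,U>0$ and $g\sim N(0,UI/d)$, let
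$$S_f(\theta,U)=\frac{\alpha U}{2\theta}-\frac U2+\mathbb E\min_v\Big\{f(v)+\frac\theta2\|v\|^2-\langle g,v\rangle\Big\},\tag{2}$$
and let $\eta_f(g)$ be the inner minimizer. The function $S_f$ has a unique stationary point $(\theta,U)$ (Section B). At this point, put
$$\bar V(f)=S_f(\theta,U),\qquad \bar R(f)=\alpha U/\theta^2.$$
For a second function $f'$ with stationary point $(\theta',U')$, let $F(x)=\mathbb E\langle\eta_f(g),\eta_{f'}(g')\rangle$, where $g,g'$ are jointly Gaussian with cross-covariance $xI/d$. Define
$$\mathcal K(f,f')=\max_{|x|\le\sqrt{UU'}}\Big\{\int_0^xF(y)\,dy-\frac{\alpha x^2}{2\theta\theta'}\Big\}.\tag{3}$$

## 4 Theoretical Analysis

### 4.1 Moment Analysis

**Assumption 1.** For a constant $K\ge1$, we have $\alpha,\sigma\in[1/K,K]$, $|w^*_{tj}|\le K$ and $|\Sigma|\le e^{Kd}$. Each $\Omega_s$ is lower semicontinuous and $(1/K)$-strongly convex, with $\min\Omega_s=\Omega_s(0)=0$. Infinite values are allowed.

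Let $\mathcal F$ be the class of all functions $f^\varepsilon_{t,s}$ with $|\varepsilon|\le1/(2K)$ that can arise under this assumption.

**Theorem 1 (Means and covariances).** As $d\to\infty$, uniformly over $f,f'\in\mathcal F$,
$$\mathbb EV(A;f)=\bar V(f)+o(1),\qquad \mathbb ER(A;f)=\bar R(f)+o(1),$$
$$d\operatorname{Cov}\big(V(A;f),V(A;f')\big)=\mathcal K(f,f')+o(1).$$

*Proof.* See Section B. ∎

The formulas for the means are of the familiar kind [5]. The covariance is what governs the selection of $\hat s$.

### 4.2 Gaussian Equivalence

**Assumption 2.** The penalties have the form $\Omega_s(w)=\sum_j\varphi_{s_j}(w_j)$ for a fixed finite list of functions $\varphi_a$. Each $\varphi_a$ is $C^2$ in the interior of its domain, except at finitely many points.

This covers shared signs, shared supports and finitely many shared magnitude levels, with or without an $\ell_1$ term.

**Theorem 2 (Gaussian equivalence).** Let $(G_s,G'_s)_s$ be the Gaussian process with the same mean and covariance as $(V_s,R_s)_s$. Under Assumptions 1 and 2, for every $\delta>0$ there is $N$ such that, for all $T,d\ge N$, all $h:\Sigma\to\mathbb R$ and all $|\kappa|\le1$,
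$$\Big|\mathbb E\min_s\big(V_s+\kappa R_s+h(s)\big)-\mathbb E\min_s\big(G_s+\kappa G'_s+h(s)\big)\Big|\le\frac\delta{\sqrt T}.\tag{4}$$
The number $N$ depends only on $\delta$, $K$ and the list $(\varphi_a)$. Both minima have variance $O(1/(dT))$. For $\kappa=0$, Assumption 2 is not needed.

*Proof.* See Section C. ∎

The theorem has three uses. 1) Taking $\kappa=0$ and $h=0$ gives the training objective. 2) Taking $h$ very large outside a set gives the best objective within that set, which locates $\hat s$. 3) Taking $h=-\kappa r$, where $r(s)=\mathbb ER_s$, controls the selection bias $R_{\hat s}-r(\hat s)$. This bias is a supergradient at $0$ of the concave function $\kappa\mapsto\min_s(V_s+\kappa(R_s-r(s)))$, so it lies between difference quotients that (4) evaluates.

### 4.3 Generalization Error of SRML

**Assumption 3.** Fix $\rho\in[0,1)$ and two boundedly supported laws $\pi_0,\pi_1$. The true weights are $w^*_{tj}=s_j^*\omega_{tj}$, where $s^*\in\{\pm1\}^d$ and the $\omega_{tj}$ are independent of each other and of $(X_t,z_t)_t$.

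- For the *shared* features $j\le\rho d$, the law of $\omega_{tj}$ is $\pi_1$. This is the law of a magnitude, not identically zero, times an independent sign that is positive with probability greater than $1/2$.
- For the other features the law is $\pi_0$, which is symmetric and may be the point mass at $0$.

For $\varphi$ as in (1) and a scalar $g\sim N(0,U)$, let
$$\eta_\pm(g;\omega)=\arg\min_r\big\{\varphi(\pm(\omega-r))+\theta r^2/2-gr\big\}.$$
Let $e(\theta,U;\omega)$ be the expected minimum value for the sign $+$. From now on, $(\theta,U)$ denotes the stationary point of
$$S=\frac{\alpha U}{2\theta}-\frac U2+\frac{\theta\sigma^2}2+\rho\,\mathbb E_{\pi_1}e+(1-\rho)\,\mathbb E_{\pi_0}e .$$
Put $V_0=S(\theta,U)$ and $R_0=\alpha U/\theta^2$. Write $a=(\eta_++\eta_-)/2$ and $b=(\eta_+-\eta_-)/2$. For Gaussians $g,g'$ with variance $U$ and covariance $x$, sharing one $\omega$, set
$$F_q(x)=\sigma^2+\rho\,\mathbb E_{\pi_1}[\eta_+(g)\eta_+(g')]+(1-\rho)\,\mathbb E_{\pi_0}[a(g)a(g')+q\,b(g)b(g')].$$
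Let $\mathcal K(q)$ be (3) with $F=F_q$ and $(\theta',U')=(\theta,U)$.

**Definition 2 (Sign glass).** Let $e_o(\omega)=(e(\theta,U;\omega)-e(\theta,U;-\omega))/2$ and
$$\xi(q)=\mathcal K(q)-\mathcal K(0)+(1-\rho)\,q\,\mathbb E_{\pi_0}e_o^2 .$$
With $n=d-\lfloor\rho d\rfloor$, let $H$ be the centered Gaussian process on $\{\pm1\}^n$ with covariance $d\,\xi(\langle s,s'\rangle/n)$. Define
$$P(\alpha,\lambda)=\lim_{d\to\infty}\frac1d\,\mathbb E\max_sH(s).$$

Lemma 5 shows that $H$ is a mixed $p$-spin model. Hence the limit exists and is given by the zero-temperature Parisi formula [16, 17].

Below, $Z=z_T+o(T^{-1/2})$ means that, for every $\delta>0$ and every sufficiently large fixed $T$, we have $\mathbb P(|Z-z_T|\le\delta/\sqrt T)\to1$ as $d\to\infty$ with $m/d\to\alpha$.

**Theorem 3 (Generalization error).** Consider SRML with penalty (1) under Assumption 3, with $\sigma>0$ and $c\in(0,\infty]$. For all $\alpha,\lambda>0$, we have $P>0$ and
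$$V_{\hat s}=V_0-\frac P{\sqrt T}+o(T^{-1/2}).$$
The function $P$ is locally Lipschitz. At every point where it is differentiable, and hence for almost every $(\alpha,\lambda)$,
$$R_{\hat s}=R_0+\frac{R_1}{\sqrt T}+o(T^{-1/2}),\qquad R_1=\frac{2\alpha}{\theta^2}\big(P-\lambda\,\partial_\lambda P-2\theta\,\partial_\alpha P\big).\tag{5}$$

*Proof.* See Section D. ∎

The two terms have separate meanings. 1) $R_0$ is the test error of the convex estimator that is told the true signs of the shared features and uses arbitrary fixed signs elsewhere. 2) $R_1$ is the effect of optimizing signs that the tasks do not actually share. Both are computed as functions of the slack parameter $c$.

## 5 A Worked Example

One might expect that fitting nonexistent shared signs always hurts. The next result shows otherwise.

**Corollary 1.** Let $\rho=0$, $c=\infty$ and $w_t^*=0$. Within $\alpha<1/2$, each of $R_1<0$ and $R_1>0$ holds on a set of $(\alpha,\lambda)$ of positive measure.

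*Proof.* Section D shows that $R_1=-2\,dP^\varepsilon/d\varepsilon$ at $\varepsilon=0$. Here the perturbation only shifts $\lambda$ and adds a constant, so $R_1=-2\partial_\lambda P$. With $\mu=\theta/(\theta+\lambda)$, stationarity reads
$$\theta+\mu/2=\alpha,\qquad R_0=\sigma^2+\mu^2R_0/(2\alpha).$$
Thus $\mu<2\alpha$ and $R_0\le\sigma^2/(1-2\alpha)$. Moreover,
$$P^2\le2\ln2\cdot\xi(1),\qquad \xi(1)\le U\,\mathbb Eb^2=\big(\theta\mu R_0/(2\alpha)\big)^2 .$$
As $\lambda\to0$ we have $\theta\to0$, and as $\lambda\to\infty$ we have $\mu\to0$. So the positive, locally Lipschitz function $P(\alpha,\cdot)$ vanishes at both ends. Its derivative takes each sign on a set of positive measure, and Fubini's theorem finishes the proof. ∎

## 6 Conclusions

For Gaussian regression with many tasks, selecting a shared structure is equivalent, to second order, to minimizing a Gaussian process. For sign regularization this process is a spin glass, whose ground state energy determines the test error for almost all parameters. The results concern the global minimizer and make no claim that an efficient algorithm finds it. Classification losses and non-Gaussian inputs remain open.

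# Supplementary Materials

## A Preliminaries

Constants never depend on $T,d,t$ or $s$. The norm $\|A\|$ is the operator norm, while gradients in $A$ are measured in Frobenius norm. A quantity is *tame* if it is bounded by a fixed polynomial in $\|A\|$. An event is *overwhelming* if it fails with probability at most $e^{-c_0d}$ for large $d$, uniformly over $\mathcal F$. The rate $c_0>0$ may depend on the tolerances in use. Fix $L$ so that $\mathcal E=\{\|A\|\le L\}$ is overwhelming.

Every $f\in\mathcal F$ is $(1/2K)$-strongly convex and has a minimizer of norm at most $3K$. Strong convexity gives
$$\|v-\hat v\|\le2K\operatorname{dist}\big(0,A^\top Av+\partial f(v)\big).\tag{6}$$
Consequently $\hat v$ and $\hat u=A\hat v$ are tame, and they are locally Lipschitz in $(A,\varepsilon)$ with tame constants. By the envelope theorem,
$$\nabla V=\hat u\hat v^\top.\tag{7}$$
So $\nabla V$, $\nabla R$ and $\nabla D^\varepsilon$ are tame, uniformly in $\varepsilon$.

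We use Gaussian concentration as follows. If $Z(A)$ is tame and $O(1)$-Lipschitz on $\mathcal E$, then $\{|Z-\mathbb EZ|\le\delta\}$ is overwhelming. This follows by taking a Lipschitz extension from $\mathcal E$, because the entries of $A$ have variance $1/d$.

Let $\tilde A$ be an independent copy of $A$, and put $A^{(\tau)}=\tau A+\sqrt{1-\tau^2}\tilde A$. For locally Lipschitz $Y,Y'$ with tame gradients, define
$$\Gamma(Y,Y')=\int_0^1\mathbb E_{\tilde A}\big\langle\nabla Y(A),\nabla Y'(A^{(\tau)})\big\rangle\,d\tau .$$
The Gaussian covariance identity [11, (1.4)] states that
$$d\operatorname{Cov}(Y,Y')=\mathbb E\,\Gamma(Y,Y').\tag{8}$$

**Lemma 1.** Let $Y_s=T^{-1}\sum_tY_{t,s}(A_t)$, where the $Y_{t,s}$ are locally Lipschitz with tame gradients. Let $G$ be a centered Gaussian process with covariance $\mathcal C/(dT)$. Put
$$\Lambda=\mathbb E\max_{s,s'}\Big|\frac1T\sum_t\Gamma(Y_{t,s},Y_{t,s'})-\mathcal C(s,s')\Big|.$$
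Then, for every $h$,
$$\big|\mathbb E\min_s(h+Y-\mathbb EY)-\mathbb E\min_s(h+G)\big|\le2\sqrt{K\Lambda/T}.$$
The same bound compares two centered Gaussian processes with covariances $\mathcal C/(dT)$ and $\mathcal C'/(dT)$, with $\Lambda=\max|\mathcal C-\mathcal C'|$.

*Proof.* Take $G$ independent of $Y$, and consider
$$\psi(x)=\beta^{-1}\mathbb E\log\sum_s\exp\Big(-\beta\big[h(s)+\sqrt x\,(Y_s-\mathbb EY_s)+\sqrt{1-x}\,G_s\big]\Big).$$
Differentiate, apply (8) in each $A_t$, and integrate by parts in $G$. The result is half the expected pairing of the Hessian of the soft maximum with the difference of the two kernels. The absolute entries of this Hessian sum to at most $2\beta$, so $|\psi'|\le\beta\Lambda/(dT)$. The soft maximum exceeds the maximum by between $0$ and $Kd/\beta$. Optimizing $\beta$ gives the bound. The Gaussian case is identical. ∎

**Lemma 2.** Let $Z_t(s,s')$ be uniformly tame functions of $A_t$, and suppose that each event $\{|Z_t(s,s')|\le\delta\}$ is overwhelming. Then, once $T$ and $d$ are both large,
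$$\mathbb E\max_{s,s'}\frac1T\sum_t|Z_t(s,s')|\le3\delta.$$

*Proof.* Tasks with $A_t\notin\mathcal E$ contribute $o(1)$ in expectation as $d\to\infty$. For the others, $|Z_t|\le B$ for a constant $B$. By independence, the probability that some pair $(s,s')$ has more than $\delta T/B$ tasks with $|Z_t|>\delta$ is at most $e^{2Kd}\,2^Te^{-c_0d\delta T/B}$. This tends to zero as $\min(T,d)\to\infty$. Outside that event, the tasks with $A_t\in\mathcal E$ contribute at most $2\delta$. ∎

## B Theorem 1 Proof

**The stationary point.** Write $\eta=\eta_f$ and
$$\chi=\mathbb E\operatorname{div}\eta/d=\mathbb E\langle g,\eta(g)\rangle/U\in[0,2K],\qquad Q=\mathbb E\|\eta(g)\|^2\ge\sigma^2.$$
Stationarity of (2) means
$$\theta(1+\chi)=\alpha,\qquad U=\theta^2Q/\alpha.\tag{9}$$
Apply Brouwer's theorem to $(\theta,U)\mapsto(\alpha/(1+\chi),\min\{\theta^2Q/\alpha,B\})$, which preserves a compact rectangle in $(0,\infty)^2$. At a fixed point, the inequality $\langle g,\eta(g)-\eta(0)\rangle\ge\theta\|\eta(g)-\eta(0)\|^2$ gives
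$$\mathbb E\|\eta(g)-\eta(0)\|^2\le\frac{U\chi}\theta\le\frac{\chi}{1+\chi}\,Q.$$
Since $\|\eta(0)\|\le3K$, this bounds $Q$ independently of $B$. For large $B$ the truncation is therefore inactive. So (9) has a solution in a compact set depending only on $K$, and there $Q=\bar R$.

In the variables $\beta=\sqrt U$ and $r=\sqrt{\alpha U}/\theta$, with $g_0\sim N(0,I/d)$,
$$S_f=\frac{\sqrt\alpha\,\beta r-\beta^2}2+\mathbb E\min_v\Big\{f(v)+\frac{\sqrt\alpha\,\beta\|v\|^2}{2r}-\beta\langle g_0,v\rangle\Big\}.\tag{10}$$
This is strongly concave in $\beta$. It is convex in $r$ because $\|v\|^2/r$ is jointly convex, and the coordinate $v_0=\sigma$ makes it strongly convex on compact sets. Hence the stationary point is the unique saddle point.

**Contraction.** We have $0\preceq\nabla\eta\preceq I/\theta$, so $\mathbb E\operatorname{tr}[(\nabla\eta)^2]\le d\chi/\theta$. Gaussian differentiation and Cauchy–Schwarz give
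$$\frac{\theta\theta'}\alpha|F'(x)|\le\sqrt{\frac{\chi\chi'}{(1+\chi)(1+\chi')}}\le\frac{2K}{1+2K}<1.\tag{11}$$
Also $\theta\theta'|F|/\alpha\le\sqrt{UU'}$. For $\tau\in[0,1]$, the equation $x=\tau^2\theta\theta'F(x)/\alpha$ thus has a unique solution $x_\tau$.

**State evolution.** We use [13, Theorem 1] in the following normalization. Let $W$ have independent $N(0,1/d)$ entries and dimensions asymptotically proportional to $d$. Let $p_k,\ell_k$ be uniformly Lipschitz maps, with $p_0$ constant and $\ell_{-1}=0$. Consider
$$h^k=Wp_k(x^k)-\mathsf b_k\ell_{k-1}(h^{k-1}),\qquad x^{k+1}=W^\top\ell_k(h^k)-\mathsf d_kp_k(x^k).$$
Its Gaussian model consists of two independent centered families, with
$$\operatorname{Cov}(h^k,h^l)=\mathbb E\langle p_k(x^k),p_l(x^l)\rangle I/d,\qquad \operatorname{Cov}(x^{k+1},x^{l+1})=\mathbb E\langle\ell_k(h^k),\ell_l(h^l)\rangle I/d.$$
The coefficients are $\mathsf b_k=\mathbb E\operatorname{div}p_k/d$ and $\mathsf d_k=\mathbb E\operatorname{div}\ell_k/d$ in this model. Suppose that these expected inner products converge for every fixed Gaussian input covariance, and that the limiting variances are positive. Then any uniformly pseudo-Lipschitz function of finitely many iterates differs from its model expectation by $o(1)$ in probability.

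**Lemma 3.** Let $(\hat v,\hat u)$ solve the problem $(A,f)$, and put $\hat g=\theta\hat v-A^\top\hat u$, so that $\hat v=\eta_f(\hat g)$. Define the primed quantities from $(A^{(\tau)},f')$. Let $(g,g')$ have cross-covariance $x_\tau I/d$. For uniformly pseudo-Lipschitz $\psi$,
$$\psi(\hat g,\hat g')-\mathbb E\psi(g,g')\to0,\qquad \|\hat u\|^2-U\to0,\qquad\langle\hat u,\hat u'\rangle-\frac{\tau\theta\theta'}\alpha F(x_\tau)\to0$$
in probability, uniformly in $f,f'\in\mathcal F$ and $\tau$.

*Proof.* It suffices to find, in every sequence of instances, a subsequence along which the claim holds. By Arzelà–Ascoli we may thus assume that all the limits required above exist. Start from $u^{-1}=0$ and a deterministic $v^0$ with $\|v^0\|^2=\bar R$, and run
$$u^k=\frac{Av^k+\chi u^{k-1}}{1+\chi},\qquad g^{k+1}=\theta v^k-A^\top u^k,\qquad v^{k+1}=\eta_f(g^{k+1}).$$
Run the analogous recursion for $(A^{(\tau)},f')$.

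Both runs fit into one state evolution. Indeed, with $W=[A,\tilde A]$, we have $A=WJ$ and $A^{(\tau)}=WJ'$ for isometries satisfying $J^\top J'=\tau I$. The first run uses $p_k(x)=J\eta_f(-J^\top x)$ and $\ell_k(h)=h/(1+\chi)$. A constant $p_k$ then restarts the recursion, and the second run follows with $J'$.

By (9), the limiting squared norms stay equal to $\bar R$ and $U$. The limits of $\langle v^k,v^{k+1}\rangle$ follow the map $y\mapsto F(\theta^2y/\alpha)$, with $F$ formed from the pair $(f,f)$. By (11), this map is a contraction with fixed point $\bar R$. Hence $v^{k+1}-v^k$ and $u^{k+1}-u^k$ vanish as $d\to\infty$ and then $k\to\infty$. Now
$$A^\top(Av^{k+1}-u^k)+\theta(v^k-v^{k+1})\in A^\top Av^{k+1}+\partial f(v^{k+1}),$$
and the left side vanishes in the same limit. By (6), $(v^k,u^k,g^k)$ approaches $(\hat v,\hat u,\hat g)$. The same holds for the second run.

Between the runs, $\langle u^k,u'^k\rangle$ is asymptotically $\tau\theta\theta'\langle v^k,v'^k\rangle/\alpha$. The next fields have cross-covariance $\tau\langle u^k,u'^k\rangle I/d$. This iterates the contraction that defines $x_\tau$, which proves the lemma. ∎

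*Proof of Theorem 1.* Tameness turns convergence in probability into convergence of expectations. Lemma 3 gives $R=\bar R+o(1)$. If $E(g)$ denotes the inner minimum in (2), then
$$V=E(\hat g)+\frac\theta2\|\hat v\|^2-\frac12\|\hat u\|^2=\bar V+o(1).$$
By (7), (8) and Lemma 3, the scaled covariance equals, up to $o(1)$,
$$\int_0^1\frac{\tau\theta\theta'}\alpha F(x_\tau)^2\,d\tau.\tag{12}$$
By (11), $x_\tau$ maximizes the concave function $\int_0^xF-\alpha x^2/(2\tau^2\theta\theta')$. The maximum tends to $0$ as $\tau\to0$, and its derivative in $\tau$ is the integrand of (12). So (12) equals (3). ∎

## C Theorem 2 Proof

We first show that the gradient of the test error is close to that of a difference quotient whose step does not shrink with $d$ or $T$.

**Lemma 4 (Linear response).** Under Assumptions 1 and 2, for every $\delta>0$ there is $\varepsilon_0>0$ such that, for each fixed $0<|\varepsilon|\le\varepsilon_0$, the event $\{\|\nabla R-\nabla D^\varepsilon\|\le\delta\}$ is overwhelming.

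*Proof.* Here $C$ does not depend on $\delta$ or $\varepsilon$, and it suffices to prove the bound $C\delta$.

Let $p=(I+\partial\Omega_s)^{-1}$. It acts coordinatewise through finitely many nondecreasing 1-Lipschitz functions, each vanishing at $0$ and $C^1$ outside a finite set. Let $w^\varepsilon$, or equivalently $v^\varepsilon$, solve the perturbed problem. Its optimality condition is
$$w^\varepsilon=p(\zeta^\varepsilon),\qquad\zeta^\varepsilon=w^\varepsilon+\sqrt d\,[(A^\top A+\varepsilon I)v^\varepsilon]_{1:d}.\tag{13}$$
In terms of the field of Lemma 3, this reads
$$\zeta^\varepsilon_j+(\theta_\varepsilon+\varepsilon-1)\,p(\zeta^\varepsilon)_j=(\theta_\varepsilon+\varepsilon)w_j^*-\sqrt d\,\hat g^\varepsilon_j .$$
For small $\varepsilon$, $\zeta_j^\varepsilon$ is therefore a uniformly bi-Lipschitz function of $\sqrt d\,\hat g_j^\varepsilon$. Put $\zeta=\zeta^0$ and $\Delta=\zeta^\varepsilon-\zeta$.

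*Step 1: most coordinates move little and avoid the kinks.* Apply Lemma 3 to $(f,f^\varepsilon)$ with $\tau=1$. On $\mathcal E$, both $\hat u$ and $\hat v$ are Lipschitz in $\varepsilon$. Hence, for large $d$,
$$|\theta_\varepsilon-\theta_0|\le C|\varepsilon|,\qquad d\operatorname{Var}(g_j^\varepsilon-g_j^0)=U_0+U_\varepsilon-2x_1\le C\varepsilon^2.$$
In the Gaussian model, $\zeta_j$ thus has uniformly bounded density and variance, and $\mathbb E\Delta_j^4\le C\varepsilon^4$. Make three choices in turn:

1. Choose $M$ with $\mathbb E(|\Delta_j/\varepsilon|-M)_+^2\le\delta^2$.
2. Choose a compact set $B$ avoiding the kinks of $p$, and a Lipschitz function $\psi\ge\mathbf 1_{B^c}$ with $\mathbb E\psi(\zeta_j)\le\delta^2/M^2$.
3. Choose $\varepsilon_0\le\delta$ so that $p'$ oscillates by at most $\delta/M$ within distance $2M\varepsilon_0$ of any point of $B$.

By Lemma 3 and concentration, the actual solutions overwhelmingly satisfy
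$$\sum_j(|\Delta_j/\varepsilon|-M)_+^2\le4\delta^2d,\qquad\#\{j:\zeta_j\notin B\}\le2\delta^2d/M^2.\tag{14}$$

*Step 2: the solution path is nearly straight.* Work on $\mathcal E$ and (14). For $x\in(0,1]$, let $\bar w=(1-x)w^0+xw^\varepsilon$ and $\tilde w=p(\zeta+x\Delta)$. Every coordinate satisfies $|\tilde w_j-\bar w_j|\le x|\Delta_j|$. If $\zeta_j\in B$ and $|\Delta_j|\le2M|\varepsilon|$, this improves to $2x\delta|\varepsilon|$. The remaining coordinates are controlled by (14), so
$$\|\tilde w-\bar w\|\le Cx\delta|\varepsilon|\sqrt d.$$
Let $\bar v$ correspond to $\bar w$. We have $\zeta+x\Delta-\tilde w\in\partial\Omega_s(\tilde w)$, and (13) gives
$$\zeta+x\Delta-\bar w=\sqrt d\,[A^\top A\bar v+x\varepsilon v^\varepsilon]_{1:d}.$$
Since $\|v^\varepsilon-\bar v\|\le C|\varepsilon|$, the point $\tilde w$ satisfies the optimality condition at parameter $x\varepsilon$ up to an error $Cx\delta|\varepsilon|\sqrt d$. By (6), $\|v^{x\varepsilon}-\bar v\|\le Cx\delta|\varepsilon|$. Substituting into (7) yields
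$$\|\nabla D^{x\varepsilon}-\nabla D^\varepsilon\|\le C\delta\qquad\text{for all }x\in(0,1].$$
As $x\to0$, $D^{x\varepsilon}\to R$ locally uniformly with locally bounded gradients. The gradients thus converge weakly, and the bound passes to $\nabla R$ almost everywhere on the event. ∎

*Proof of Theorem 2.* Fix $\varepsilon\ne0$ and let $Y_{t,s}=V_{t,s}+\kappa D^\varepsilon_{t,s}$. By (7), $\Gamma(Y_{t,s},Y_{t,s'})$ is tame and Lipschitz on $\mathcal E$, with constants that may depend on $\varepsilon$. So it is overwhelmingly within any fixed tolerance of its mean, which is the scaled covariance by (8). Lemmas 1 and 2 now give (4) with $D^\varepsilon$ in place of $R$, the means being absorbed into $h$. This settles $\kappa=0$ without Assumption 2.

Next let $Z=R-D^\varepsilon$. On $\mathcal E$ we have $|\Gamma(Z_{t,s},Z_{t,s'})|\le C\|\nabla Z_{t,s}\|$, with $C$ independent of $\varepsilon$. Apply Lemma 4, Lemma 2, and then Lemma 1 with $G=0$ to $\pm Z$. For every $\delta>0$, every sufficiently small fixed $\varepsilon\neq0$, and all large $T,d$, we obtain
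$$\mathbb E\max_s|Z_s-\mathbb EZ_s|\le\delta/\sqrt T.\tag{15}$$
Lemma 4 and the Poincaré inequality also give $\operatorname{Var}Z_s\le\delta^2/(dT)$. In the Gaussian process matching the moments of $(V,R,D^\varepsilon)$, the counterpart of (15) therefore holds with $C\delta$ in place of $\delta$. Exchanging $D^\varepsilon$ for $R$ in both minima costs at most $C\delta/\sqrt T$, which proves (4).

Finally, the first minimum in (4) has gradient in $A_t$ bounded by $1/T$ times a tame quantity. The Poincaré inequality gives its variance bound. The variance of the Gaussian minimum is at most the largest variance of a single term, which is $O(1/(dT))$. ∎

## D Theorem 3 Proof

The arguments for (9)–(12) apply unchanged to the scalar model of Section 4.3, with expectations over $\omega$ replacing averages over coordinates.

We also need smoothness of $e$. We have $\partial_\theta e=\mathbb E\eta_+^2/2$ and $\partial_\theta\eta_+=-\eta_+\partial_g\eta_+$, so integration by parts gives $\partial_\theta^2e=-\mathbb E[g\eta_+^3]/(3U)$. Derivatives in $U$ act on the Gaussian density. Thus $e$ and its first two derivatives in $(\theta,U)$ are locally Lipschitz in $(\theta,U,\lambda,\omega)$. By (10), the Hessian of $S$ at its stationary point is nonsingular.

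**Lemma 5.** The function $\xi$ is a power series with nonnegative summable coefficients, and $\xi'(0)>0$. The limit $P$ exists, is positive, and is locally Lipschitz in $(\alpha,\lambda)$.

*Proof.* By Hermite expansion, $F_q(x)$ is a power series in $(q,x)$ with nonnegative coefficients. Iterating $x\mapsto\tau^2\theta^2F_q(x)/\alpha$ from $0$ gives series in $q$ that increase coefficientwise and are at most $U$ at $q=1$. So $x_\tau(q)$ has nonnegative summable coefficients, and by (12) so do $\mathcal K$ and $\xi$.

For polynomial mixtures, the free energy converges at every temperature [16], and hence so does the ground state energy. Removing a tail of total mass $\delta$ changes $d^{-1}\mathbb E\max H$ by at most $\sqrt{2\delta\ln2}$. So $P$ exists.

By the envelope theorem,
$$\xi'(q)=(1-\rho)\Big(\mathbb E_{\pi_0}e_o^2+\int_0^{x_1(q)}\mathbb E_{\pi_0}[b(g)b(g')]\,dx\Big).$$
Since $\sigma>0$ we have $x_1(0)>0$, and since $c>0$ we have $b\not\equiv0$. Hence $\xi'(0)>0$, which implies $P>0$.

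By (11), $\xi'(q)$ is locally Lipschitz in $(\alpha,\lambda)$, uniformly in $q$. Also $\xi(1)-\xi(q)\ge\xi'(0)(1-q)$. A parameter change of size $\delta$ therefore multiplies every increment variance of $H$ by $1+O(\delta)$. By the Sudakov–Fernique inequality, it multiplies $P$ by $1+O(\delta)$. ∎

*Proof of Theorem 3.* By symmetry take $s^*=(1,\dots,1)$. We apply the earlier results conditionally on the true weights. All bounds hold with probability tending to one as $d\to\infty$ with $T$ fixed, and we omit errors that vanish in this limit. In the perturbed scalar model, $\theta$ is replaced by $\theta+\varepsilon$ inside $e$, $\eta_\pm$ and the term $\theta\sigma^2/2$. Write $(\theta_\varepsilon,U_\varepsilon)$, $\mathcal K^\varepsilon$, $e_o^\varepsilon$ and $P^\varepsilon$ for the resulting quantities.

*Step 1: the true weights are balanced across all sign patterns.* Given $s,s'$, split the features into eight classes according to $s_j$, $s'_j$ and whether $j$ is shared. Let
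$$B_t(s,s')=\sum_{\text{classes }I}\ \sup_{\operatorname{Lip}\psi\le1}\Big|\frac1d\sum_{j\in I}\big(\psi(\omega_{tj})-\mathbb E\psi(\omega_{tj})\big)\Big|.$$
Each supremum is the $L^1$ norm of a centered empirical distribution function, so $\mathbb EB_t=O(d^{-1/2})$. McDiarmid's inequality gives $\mathbb E\exp(c_0dB_t^2)\le2$. Independence and a union bound over the $4^d$ pairs yield
$$\max_{s,s'}\sum_tB_t(s,s')^2\le C.\tag{16}$$

*Step 2: few shared signs are wrong.* Let $d\,\nu(s)$ count the shared features with $s_j=-1$. The function (2) for task $t$ decomposes as
$$S_{f_{t,s}}=S+\nu(s)\gamma+\Pi_{t,s},$$
where
$$\gamma=\mathbb E_{\pi_1}[e(\cdot\,;-\omega)-e(\cdot\,;\omega)],\qquad\Pi_{t,s}=\frac1d\sum_j\big[e(\cdot\,;s_j\omega_{tj})-\mathbb Ee(\cdot\,;s_j\omega_{tj})\big].$$
On compact sets, $\Pi_{t,s}$ has $C^2$ norm $O(B_t)$, where $B_t=B_t(s,s)$.

The function $\gamma$ is positive. To see this, let $\Phi(y)=\min_w\{\varphi(w)+\theta(w-y)^2/2\}$. Then
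$$e(\theta,U;-\omega)-e(\theta,U;\omega)=\mathbb E[\Phi(-Y)-\Phi(Y)],\qquad Y\sim N(\omega,U/\theta^2).$$
The integrand is odd and is positive for $Y>0$, so the expectation has the sign of $\omega$. Assumption 3 then gives $\gamma>0$.

Evaluate (10) at the $\beta$-coordinate of one saddle point and the $r$-coordinate of the other. This gives
$$\bar V(f_{t,s})\ge V_0+c_0\nu(s)-CB_t,\qquad \bar V(f_{t,s^*})\le V_0+CB_t.$$
Lemma 1 with $G=0$ and the Poincaré inequality give $\max_s|V_s-\mathbb EV_s|\le C/\sqrt T$. Together with Theorem 1 and (16), this shows that $\hat s$ lies in
$$\Sigma_1=\{s:\nu(s)\le C/\sqrt T\}.$$

*Step 3: expansion of the means.* Let $\gamma^\varepsilon$ and $L^\varepsilon(s)$ be the values of $\gamma$ and $T^{-1}\sum_t\Pi_{t,s}$ at $(\theta_\varepsilon+\varepsilon,U_\varepsilon)$. Dots denote derivatives at $\varepsilon=0$.

Adding a perturbation $\Pi$ to $S$ moves the stationary point by $-(\nabla^2S)^{-1}\nabla\Pi$, up to a quadratic error. To first order, the stationary value thus changes by $\Pi(\theta,U)$. The $\varepsilon$-derivative of that value, which is $\bar R/2$, changes by $\frac d{d\varepsilon}\Pi(\theta_\varepsilon+\varepsilon,U_\varepsilon)$. By (16), the quadratic errors average to $O(1/T)$ on $\Sigma_1$. Theorem 1 gives
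$$\mathbb EV_s=V_0+\nu(s)\gamma^0+L^0(s)+O(1/T),$$
$$\mathbb ER_s=R_0+2\nu(s)\dot\gamma+2\dot L(s)+O(1/T).$$
Also $L^0+\varepsilon\dot L=L^\varepsilon+O(\varepsilon^2/\sqrt T)$, again by (16).

The even part of $e$ averages out, which leaves
$$L^\varepsilon(s)=\frac1{d\sqrt T}\sum_js_jh_j,\qquad h_j=\frac1{\sqrt T}\sum_t\big(e_o^\varepsilon(\omega_{tj})-\mathbb Ee_o^\varepsilon(\omega_{tj})\big).$$
On $\Sigma_1$, the shared features contribute $O(\sqrt{\nu(s)/T})=o(T^{-1/2})$, by the law of large numbers and Cauchy–Schwarz. On the other features the $h_j$ are independent and identically distributed. By the central limit theorem, they can be coupled to Gaussians of variance $\mathbb E_{\pi_0}(e_o^\varepsilon)^2$ with mean absolute error tending to zero as $T\to\infty$. These Gaussians supply the last term of $\xi$.

*Step 4: the tilted minimum.* Let
$$M(\varepsilon)=\min_{s\in\Sigma_1}\big\{V_s+\tfrac\varepsilon2(R_s-R_0)\big\}.$$
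Fix $\delta>0$ and a sufficiently small $\varepsilon$. By (15) and the Poincaré inequality, the centered part of this objective may be replaced by $V^\varepsilon_s-\mathbb EV^\varepsilon_s$ at a cost of at most $\delta|\varepsilon|/\sqrt T$. The first paragraph of the proof of Theorem 2, with $\kappa=\varepsilon/2$, replaces this process by its Gaussian counterpart.

For $s,s'\in\Sigma_1$, let $q$ be their overlap on the unshared features. The mixed terms $\mathbb E_{\pi_0}[a(g)b(g')]$ vanish, because $a$ is odd and $b$ is even under $(g,\omega)\mapsto(-g,-\omega)$. Therefore
$$\big|\mathcal K(f^\varepsilon_{t,s},f^\varepsilon_{t,s'})-\mathcal K^\varepsilon(q)\big|\le C\big(B_t(s,s')+T^{-1/2}\big).$$
By Theorem 1, (16) and the Gaussian case of Lemma 1, we may use the covariance $\mathcal K^\varepsilon(q)/(dT)$ at a cost of $o(T^{-1/2})$. The constant $\mathcal K^\varepsilon(0)$ does not affect the expected minimum.

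The shared signs now enter only through $\nu(s)(\gamma^0+\varepsilon\dot\gamma)$, which is minimized at $\nu=0$ for small $\varepsilon$. What remains is the perturbed sign glass, scaled by $1/(d\sqrt T)$. Since all these minima concentrate as $d\to\infty$,
$$M(\varepsilon)=V_0-\frac{P^\varepsilon+O(\delta|\varepsilon|+\varepsilon^2)}{\sqrt T}+o(T^{-1/2}).\tag{17}$$
The case $\varepsilon=0$ proves the formula for $V_{\hat s}$.

*Step 5: removing the perturbation.* Put
$$k=1+\frac{\alpha\varepsilon}{\theta_\varepsilon^2},\qquad\alpha'=\alpha\Big(1+\frac\varepsilon{\theta_\varepsilon}\Big)^2.$$
Consider the unperturbed model with parameters $(\alpha',k\lambda)$ at the point
$$\theta'=k(\theta_\varepsilon+\varepsilon),\qquad U'=k^2U_\varepsilon.$$
Its scalar minimizers at the field $kg$ equal the perturbed minimizers at $g$. Hence $Q'=Q$ and $\chi'=\chi/k$, and substitution shows that $(\theta',U')$ solves (9). Under this change, $e$ is multiplied by $k$ and (3) by $k^2$. Consequently $P^\varepsilon=P(\alpha',k\lambda)/k$. At a point where $P$ is differentiable,
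$$\frac{dP^\varepsilon}{d\varepsilon}\Big|_{\varepsilon=0}=\frac{2\alpha}\theta\,\partial_\alpha P+\frac\alpha{\theta^2}\big(\lambda\,\partial_\lambda P-P\big)=-\frac{R_1}2 .$$

Finally, for both signs of $\varepsilon$,
$$M(\varepsilon)\le M(0)+\frac\varepsilon2(R_{\hat s}-R_0).$$
Insert (17) and divide by $\varepsilon/2$. Letting $T\to\infty$, then $\varepsilon\to0$ from each side, and then $\delta\to0$ gives matching upper and lower bounds on $\sqrt T(R_{\hat s}-R_0)$. This proves (5). ∎
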